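# Embedding in the space of clusterings – doubling metrics and groups of polynomial growth

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks how accurately a low-dimensional metric space can be represented by clusterings of a data set of arbitrary size. We consider the variation of information (VI) and, more generally, every metric aligned with the lattice of partitions. We prove two results. (1) There are metric spaces with at most $m$ points and doubling constant at most 144 that need distortion of order $\sqrt{\log m}$ in every aligned metric. For bounded doubling constant this order is optimal, and the VI attains it. (2) The finite subsets of a finitely generated group of polynomial growth embed in aligned metrics with bounded distortion if and only if the group is virtually abelian. Both statements were known for the target $\ell_1$. They do not follow from that case, because the VI does not embed in $\ell_1$ with bounded distortion. The only information inequalities used are those of Shannon.

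*Key words:* Comparing partitions; Variation of information; Metric embeddings; Doubling metrics; Submodularity; Nilpotent groups

## 1 Introduction

Meilă [16] showed that the variation of information is a metric, and proposed using it to study whole sets of clusterings. It is now used in this way, for instance to summarize posterior distributions over partitions [21]. This raises a basic question. Which patterns of distances can a set of clusterings have?

A pattern is a finite metric space $(M,\rho)$. An assignment of clusterings $x\mapsto\mathcal C_x$ has *distortion* at most $\Delta$ under a criterion $d$ if, for some scale $\alpha>0$,

$$\rho(x,y)/\Delta\;\le\;\alpha\,d(\mathcal C_x,\mathcal C_y)\;\le\;\rho(x,y)\qquad\text{for all }x,y\in M. \tag{1}$$

We put no limit on the number of data points or of clusters. One might expect this freedom to suffice at least for patterns of low intrinsic dimension. The usual measure of intrinsic dimension is the *doubling constant*, the least $\lambda$ such that every ball is covered by $\lambda$ balls of half its radius.

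We show that the freedom does not suffice, and we determine by how much it fails. The cause is not the particular formula for entropy. It is the collinearity of clusterings along the lattice of partitions, on which the axioms of [16] are built. The result is therefore an impossibility theorem for all metrics with this property.

Section 2 reviews earlier work, and section 3 translates alignment with the lattice into information inequalities. The two main results are Property 3 in section 4, on doubling metrics, and Property 8 in section 5, on groups. Section 6 concludes, and the proofs follow it.

## 2 Related work

### *2.1 Embeddings in $\ell_1$*

Every $m$-point metric embeds in $\ell_1$ with distortion $O(\log m)$ [1]. For bounded doubling constant, Gupta, Krauthgamer and Lee [9] improved this to $O(\sqrt{\log m})$.

Lower bounds for doubling metrics came later. Cheeger and Kleiner [3,4] proved that the Heisenberg group has no bi-Lipschitz embedding in $L_1$, and Cheeger, Kleiner and Naor [5] made this quantitative. Lee and Sidiropoulos [15] constructed doubling spaces that need distortion $\Omega(\sqrt{\log m/\log\log m})$. Naor and Young [18] reached the optimal $\Omega(\sqrt{\log m})$. Eriksson-Bique, Gartland, Le Donne, Naples and Nicolussi Golo [7] extended non-embeddability in $L_1$ to all nonabelian simply connected nilpotent Lie groups.

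These proofs write an $\ell_1$ metric as a sum of cuts and study the shape of each cut. The VI has no such decomposition.

### *2.2 Information distances*

Hutter [11] asked for which natural classes of metric spaces the algorithmic information distance is universal, and embedded all finite Euclidean sets in it. Hou [10] embedded all finite complete bipartite graphs and ruled out the infinite integer lattice. These works concern essentially isometric embeddings.

The link between metrics on lattices and submodular functions is classical [17]. The functions of section 3 are, up to normalization, the submodular diversities of Bryant and Tupper [2].

### *2.3 Ideas used here*

Our doubling space is a variant of the construction in [15], which builds on Laakso's [13]. Averaging over scales to make lines nearly geodesic is the method of metric and coarse differentiation [4,14]. The splitting in section 5 resembles Willis's decomposition of tidy subgroups [22], which Shalom and Willis [20] applied to nilpotent groups. Properties 6, 7, 9 and 10 below take the place of the analysis of cuts.

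## 3 Aligned metrics and information functions

Let $\mathcal C\times\mathcal C'$ denote the meet of two clusterings, formed by the nonempty intersections of their clusters. A metric $d$ on the clusterings of a finite set is *aligned* if it has the following two properties.

**Vertical collinearity.** $d(\mathcal C,\mathcal C'')=d(\mathcal C,\mathcal C')+d(\mathcal C',\mathcal C'')$ whenever $\mathcal C''$ refines $\mathcal C'$ and $\mathcal C'$ refines $\mathcal C$.

**Horizontal collinearity.** $d(\mathcal C,\mathcal C')=d(\mathcal C,\mathcal C\times\mathcal C')+d(\mathcal C',\mathcal C\times\mathcal C')$ for all $\mathcal C,\mathcal C'$.

The first is axiom A1 of [16], imposed on every chain, and the second is axiom A2. The VI and the Mirkin metric are aligned. We assume neither convex additivity nor invariance under permutations of the data.

Let $H$ be a real function on the nonempty finite subsets of a set $M$. With commas denoting unions, write

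$$H(A|B)=H(A,B)-H(B),\qquad I(A;A'|B)=H(A|B)-H(A|A',B).$$

We call $H$ an *information function* if

$$0\le H(A|B')\le H(A|B)\qquad\text{whenever }B\subseteq B'.$$

Its distance is $d_H(x,y)=H(x|y)+H(y|x)$, and its distortion on $(M,\rho)$ is defined as in (1).

**Property 1** *For every aligned metric $d$ and every family of clusterings $(\mathcal C_x)_{x\in M}$, there is an information function with $d_H(x,y)=d(\mathcal C_x,\mathcal C_y)$.*

Our lower bounds hold for all information functions. They therefore also cover the distance $\dim(U+V)-\dim(U\cap V)$ between finite-dimensional subspaces, over any field.

We will use three rules:

$$H(A|B)\le H(A|E)+\sum_{x\in E}H(x|B), \tag{2}$$

$$H(z|x,y)+I(x;y|z)=H(z|x)+H(y|z)-H(y|x), \tag{3}$$

$$H(A|B)\le H(A|B,P)+H(A|B,Q)+I(P;Q|B). \tag{4}$$

Rule (2) follows from the chain rule, and (3) by expanding both sides. Rule (4) is a rearrangement of

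$$I(A;P|B)\le I(A,Q;P|B)\le I(Q;P|B)+H(A|B,Q).$$

Upper bounds come from the following elementary fact.

**Property 2** *Every finite subset of $\ell_1$ embeds in the VI with distortion arbitrarily close to 1.*

The converse fails, as a standard example shows. For a binary $k\times k$ matrix $A$, cluster the points $(x,y)\in\mathbb F_2^k\times\mathbb F_2^k$ by the value of $y+Ax$. Then $VI(\mathcal C_A,\mathcal C_B)=2\operatorname{rank}(A-B)$ bits.

The random walk $A\mapsto A+uv^T$, with $u,v$ uniform, has nontrivial eigenvalues $2^{-r}$ for $1\le r\le k$. So for any cut, and hence for any $\ell_1$ metric, the mean distance between independent matrices is at most twice the mean length of a step. A step has rank at most 1, while a uniform matrix has mean rank at least $k-1$. These clusterings therefore need distortion at least $(k-1)/2$ in $\ell_1$.

## 4 Doubling metrics

**Property 3 Optimal distortion for doubling metrics.**

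*(a) There is a constant $c_0>0$ such that, for every $m\ge2$, some metric space with at most $m$ points and doubling constant at most 144 admits no information function of distortion below $c_0\sqrt{\log m}$. In particular, this lower bound holds for every aligned metric, on a data set of any size.*

*(b) Every $m$-point space with doubling constant at most $\lambda$ embeds in the VI with distortion at most $C_\lambda\sqrt{\log m}$.*

Part (b) follows from [9] and Property 2. The rest of this section prepares part (a). We write $X\lesssim Y$ if $X\le CY$ for an absolute constant $C$.

### *4.1 The folded torus*

Fix $L\ge1$. For $0\le j<L$, the *holes of level $j$* are the open squares that make up

$$5^{-j}\big((2/5,3/5)^2+\mathbb Z^2\big).$$

Their side is $h_j=5^{-j-1}$. Let $w_j(x)$ be the Euclidean distance from $x$ to the complement of their union. This is a 1-Lipschitz function on the flat torus $\mathbb T=\mathbb R^2/\mathbb Z^2$.

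Put $\varepsilon=5^{-2L}$ and

$$M_L=\Big\{\big(x,\sigma_0w_0(x),\dots,\sigma_{L-1}w_{L-1}(x)\big):\ x\in(\varepsilon\mathbb Z/\mathbb Z)^2,\ \sigma\in\{0,1\}^L\Big\}.$$

The distance $\rho$ is the maximum of the distance in $\mathbb T$ and the absolute differences of the other $L$ coordinates.

Each $\sigma$ gives a *sheet*, an isometric copy of the grid. Changing $\sigma_j$ moves a point inside a hole of level $j$ to its *twin*, and fixes the points outside these holes.

**Property 4** *The space $M_L$ has at most $1250^L$ points and doubling constant at most 144.*

### *4.2 Nearly homogeneous functions on the plane*

Let $0<\delta\le1$. An information function on $\mathbb R^2$ is *$\delta$-homogeneous* if it is invariant under translations and rotations, satisfies $H(y|0)\le|y|+\delta$, and satisfies

$$\big|\lambda^{-1}H(\lambda y|\lambda B)-H(y|B)\big|\le\delta(|y|+\delta)\ln\lambda\qquad(\lambda\ge1,\ 0\in B). \tag{5}$$

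Averaging an embedding of $M_L$ will give such a function, with $\delta$ of order $1/L$. In Properties 5–7, $H$ is $\delta$-homogeneous.

**Property 5 Collinearity.** *For $x,y,z$ of norm at most 100,*

$$H(z|x,y)+I(x;y|z)\lesssim|z-x|+|y-z|-|y-x|+\delta.$$

*If $T$ consists of three such points and $z$ is in its convex hull, then $H(z|T)\lesssim\delta$.*

The next property is the key step. It says that the information gained by a short move away from a vertex of a triangle hardly depends on the size of the triangle.

**Property 6 Enlarging a triangle.** *Let $1/2\le|k_1|,|k_2|\le2$ and $T_t=\{0,tk_1,tk_2\}$. For $|v|\le2$ and $0<t\le3$,*

$$H(v|T_t)-H(v|T_{2t})\lesssim|v|^2/t+\delta.$$

We use it to turn a line through the origin by half a revolution. Let $e_1,e_2$ be the standard basis. For $n\ge1$ and $0\le i\le n$, put $t_i=(i/n)^2$ and

$$P_i=(1-t_i)e_1+t_ie_2,\qquad P_{n+i}=(1-t_i)e_2-t_ie_1.$$

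Let $K_i=\{0,e_1,P_i\}$ for $i<n$, and $K_i=\{0,e_1,e_2,P_i\}$ for $n\le i\le2n$.

**Property 7 Turning a line.**

$$\sum_{i=0}^{2n-1}I(P_{i+1};-P_i|K_i)\lesssim\frac1n+n\delta.$$

The quadratic spacing of the $t_i$ avoids a logarithmic loss in this estimate.

Around a hole, a point and its twin lie between the same pairs $P_i,-P_i$. Together with rule (4), Property 7 will bound their average information distance by a constant times $1/n+n\delta$, relative to the size of the hole. Taking $n$ of order $\sqrt L$ gives Property 3(a).

## 5 Groups of polynomial growth

The spaces $M_L$ were built for our purpose. We now turn to a natural class of doubling spaces, where we can say exactly which members embed.

**Property 8 Classification.** *Let $\Gamma$ be a finitely generated group of polynomial growth, with a word metric. The following are equivalent:*

1. *The finite subsets of $\Gamma$ embed in the VI with uniformly bounded distortion.*
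2. *They embed in aligned metrics with uniformly bounded distortion.*
3. *They admit information functions of uniformly bounded distortion.*
4. *$\Gamma$ has an abelian subgroup of finite index.*

For example, the distortion of balls in the discrete Heisenberg group tends to infinity, even if a new aligned metric is chosen for each ball.

### *5.1 Invariant functions*

Let $F$ be the simply connected free nilpotent Lie group of step $s\ge2$ on two generators, with identity $o$. Its Lie algebra is $V_1\oplus\dots\oplus V_s$, where $V_1=\mathbb R^2$ and $V_j$ is spanned by brackets of length $j$. Let $\pi:F\to\mathbb R^2$ be the projection homomorphism, and let $\rho$ be the left invariant Carnot–Carathéodory distance.

Every invertible linear map of $\mathbb R^2$ extends to an automorphism of $F$. Multiplication by $\lambda>0$ extends to the dilation $\mathrm{dil}_\lambda$.

An information function on $F$ is *invariant* if $H(y|x)\le\rho(x,y)$ and

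$$H(g\,\mathrm{dil}_\lambda A\mid g\,\mathrm{dil}_\lambda B)=\lambda H(A|B)\qquad(g\in F,\ \lambda>0).$$

For such a function put $\ell(g)=H(g|o)$, and $N(v)=\ell(\exp v)$ for $v\in\mathbb R^2$. We call $v$ *free* if $N(v)=0$.

We write $H'\preceq H$ if $H'(A|B)\le H(A|B)$ for all $A,B$. Vectors free for $H$ are then free for $H'$.

### *5.2 Splitting along a direction*

Conditioning on a distant point makes one direction free. Doing so at the two ends of a line gives two functions that together dominate the original distances.

**Property 9 Splitting.** *Let $H$ be invariant, and let $N$ be differentiable at $u\ne0$. There are invariant $H^+,H^-\preceq H$ such that $u$ is free for $H^+$, $-u$ is free for $H^-$, and $\ell\le\ell^++\ell^-$.*

Repeated splitting produces pieces with two nearly opposite free directions. These pieces are very small on the last layer of the group.

**Property 10 Thin pieces.** *Let $H'\preceq H$ be invariant, and let $N$ be a multiple of the Euclidean norm. Suppose that $u+\eta w$ and $-u+\eta w$ are free for $H'$, where $u,w$ are orthonormal and $0<\eta\le1$. Then*

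$$\ell'(z)\le C_z\,\eta^{1+1/s}\qquad(z\in\exp V_s),$$

*where $C_z$ depends only on $s$ and $z$.*

The number of pieces needed is of order $1/\eta$, so their total contribution tends to zero.

**Property 11 Collapse.** *Every invariant function on $F$ has $\ell=0$ on $\exp V_s$.*

## 6 Concluding remarks

The VI can represent configurations that are arbitrarily far from $\ell_1$. Yet its worst-case distortion on doubling metrics has the same order as that of $\ell_1$, and it embeds the same groups of polynomial growth. No other aligned metric does better in either respect. Thus a comparison criterion cannot be a metric, be aligned with the lattice, and represent all finite spaces of doubling constant 144 with bounded distortion.

By Property 2, our arguments also give short proofs of two known facts about $\ell_1$: the optimal lower bound for doubling metrics, and the classification of groups of polynomial growth. They do not recover the quantitative Heisenberg inequalities of [5,18], since Property 8 gives no rate of growth. Nor do they determine the worst-case distortion without a doubling assumption.

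## Proofs

**Proof of Property 1** Let $\hat1$ be the clustering with one cluster, and put $v(\mathcal C)=d(\hat1,\mathcal C)$. By alignment, $v$ increases under refinement and

$$d(\mathcal C,\mathcal C')=2v(\mathcal C\times\mathcal C')-v(\mathcal C)-v(\mathcal C').$$

If $\mathcal C$ and $\mathcal C'$ both refine $\mathcal E$, the triangle inequality through $\mathcal E$ gives

$$v(\mathcal C\times\mathcal C')+v(\mathcal E)\le v(\mathcal C)+v(\mathcal C').$$

Let $H(S)$ be the value of $v$ at the meet of the $\mathcal C_x$, $x\in S$. For $B\subseteq B'$, take $\mathcal C,\mathcal C',\mathcal E$ to be the meets over $A\cup B$, $B'$ and $B$. The last inequality becomes $H(A|B')\le H(A|B)$. The formula for $d$ shows that $d_H=d$. ∎

**Proof of Property 2** A finite $\ell_1$ metric is a nonnegative combination of cut metrics [6]. After an arbitrarily small perturbation and a rescaling, it is a sum of $k$ cuts, with repetitions allowed.

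Take two data points for each cut. In $\mathcal C_x$, let them form one cluster or two singletons, according to the side of the cut that contains $x$. By additivity of composition [16, Property 8], $VI(\mathcal C_x,\mathcal C_y)$ is $1/k$ times the number of cuts separating $x$ from $y$. ∎

**Proof of Property 4** There are at most $5^{4L}2^L=1250^L$ points.

Consider a ball of radius $r$ whose center lies above $x\in\mathbb T$. We set aside three kinds of levels $j$.

- If $h_j\le r/2$, coordinate $j$ varies by at most $r/4$.
- If $w_j$ vanishes within distance $r$ of $x$, coordinate $j$ is zero on the ball.
- If $w_j(x)>2r$, every point of the ball has the same $\sigma_j$ as the center.

For each remaining level, $h_j>r/2$ and $x$ is within $2r$ of the boundary of a hole. Suppose $i<j$ are remaining levels. The boundaries of level $i$ lie on the grid lines of spacing $5^{-j}$, and the holes of level $j$ are at distance $2h_j$ from these lines. Hence $2h_j\le4r$. At most one $j$ satisfies $r/2<h_j\le2r$, so at most two levels remain.

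Cover the projection of the ball by 36 squares of side $r/3$. Fixing a square and the bits of the remaining levels gives a set of diameter at most $r/2$. There are at most 144 such sets. ∎

**Proof of Property 5** Put $\varphi(t)=H(te_1|0)$ and $c=\varphi(1)\le2$. We claim that $|\varphi(t)-ct|\lesssim\delta$ for $0\le t\le200$.

For $t\ge1$, apply (5) with $y=e_1$ and $\lambda=t$. For $\delta\le t<1$, apply it with $y=te_1$ and $\lambda=1/t$, which gives the bound $2\delta t\ln(1/t)\le\delta$. For $t<\delta$, both $\varphi(t)$ and $ct$ lie in $[0,2\delta]$.

Since $H(y|x)=\varphi(|y-x|)$, the first statement follows from (3). For the second, $z$ lies between a vertex $x$ and a point $z'$ of the opposite side. By (2), $H(z|T)\le H(z|x,z')+H(z'|T)\lesssim\delta$. ∎

**Proof of Property 6** By (5) and the chain rule,

$$4H(v|T_t)\le H(4v|T_{4t})+C\delta\le\sum_{j=0}^3H\big((j+1)v\mid T_{4t},jv\big)+C\delta.$$

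Apply (2) to term $j$, with $E=jv+T_{2t}$. By translation invariance, that term is at most

$$H(v|T_{2t})+\sum_{l=1}^2H(jv+2tk_l\mid jv,\,4tk_l). \tag{6}$$

For $p\ne0$ and any $w$,

$$|p+w|\le|p|+\frac{\langle p,w\rangle}{|p|}+\frac{|w|^2}{2|p|},\qquad|2p+w|\ge2|p|+\frac{\langle p,w\rangle}{|p|}.$$

Hence $|p|+|p+w|-|2p+w|\le|w|^2/(2|p|)$. Take $p=2tk_l$ and $w=-jv$. Property 5 then bounds each summand in (6) by a constant times $|v|^2/t+\delta$. Sum over $j$ and divide by 4. ∎

**Proof of Property 7** We treat the two sides of the path together, with $(a,b)=(e_1,e_2)$ or $(e_2,-e_1)$. Fix $0\le i<n$. Let $t=t_i$ and $P=(1-t)a+tb$. Let $P'=P+v$ be the next point, and let $K$ be the conditioning set that belongs to $P$. Then

$$|v|=\sqrt2\,(2i+1)/n^2\le\sqrt2.$$

For $i=0$ we have $I(P';-P|K)\le H(P'|P)\le\sqrt2/n^2+\delta$.

For $i\ge1$, define $T_t$ using $k_1=a-b$ and $k_2=-P$. Then $P+T_t=\{P,a,(1-t)P\}$. The points $P,a,0$ belong to $K$, so (2) and Property 5 give

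$$H(P'|K)\le H(v|T_t)+C\delta. \tag{7}$$

Choose $J$ with $R=2^Jt\in[3,6)$. Applying Property 6 at $t,2t,\dots,2^{J-1}t$ gives

$$H(v|T_t)\le H(v|T_R)+C(|v|^2/t+J\delta). \tag{8}$$

Next, $K\cup\{-P\}$ lies in the convex hull of $P+T_R$. Indeed, when written as $P+\alpha k_1+\beta k_2$, the points $P,a,0,-P$ have coefficients $(0,0),(t,0),(0,1),(0,2)$. On the second side there is one more point, $e_1=-b$, with coefficients $(1-t,2)$. In every case $\alpha,\beta\ge0$ and $\alpha+\beta\le3$. So (2) and Property 5 give

$$H(v|T_R)=H(P'|P+T_R)\le H(P'|K,-P)+C\delta. \tag{9}$$

We have $|v|^2/t\le18/n^2$ and $J\le3+2\log_2(n/i)$. Combining (7)–(9),

$$I(P';-P|K)\lesssim n^{-2}+\delta\big(1+\ln(n/i)\big).$$

Summing over $i$ proves the claim, since $\sum_{i=1}^n\ln(n/i)\le n$. ∎

**Proof of Property 3** By [9], an $m$-point space of doubling constant $\lambda$ embeds in Euclidean space with distortion at most $C_\lambda\sqrt{\log m}$. Finite Euclidean sets embed isometrically in $\ell_1$ [6]. Part (b) now follows from Property 2.

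For (a), let $H$ be an information function on $M_L$ with $\rho/\Delta\le d_H\le\rho$. We show that $1/\Delta\lesssim1/\sqrt L$. By Property 4, taking $L=\lfloor\log_{1250}m\rfloor$ then proves (a) for $m\ge1250$. Smaller $m$ are covered by decreasing $c_0$.

*Step 1: averaging.* Let $y\mapsto\hat y$ be a periodic, measurable rounding to a nearest grid point. Let $S_\sigma(y)$ be the point above $\hat y$ on sheet $\sigma$. Then

$$\rho(S_\sigma(y),S_\sigma(y'))\le|y-y'|+2\varepsilon.$$

Put $r_0=5^{-L}$ and $\delta=1/(L\ln5)$, so that $2\varepsilon\le r_0\delta$. Choose independently a uniform $x\in\mathbb T$, a uniform rotation $O$, a uniform $\sigma$, and $r\in[r_0,1]$ with density $\delta/r$. Define

$$\Phi(y)=S_\sigma(x+rOy),\qquad\bar H(B)=\mathbb E\big[r^{-1}H(\Phi(B))\big].$$

Then $\bar H$ is an information function on $\mathbb R^2$, invariant under translations and rotations.

For any fixed $r>0$, let $H_r(B)$ be the mean of $H(\Phi(B))$ over $x,O,\sigma$. We have $H_r(\lambda B)=H_{\lambda r}(B)$. If $r\ge r_0$ and $0\in B$, then $0\le H_r(y|B)\le r(|y|+\delta)$. In particular, $\bar H(y|0)\le|y|+\delta$. Moreover,

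$$\lambda^{-1}\bar H(\lambda y|\lambda B)-\bar H(y|B)=\delta\int_1^\lambda H_r(y|B)\frac{dr}{r^2}-\delta\int_{r_0}^{\lambda r_0}H_r(y|B)\frac{dr}{r^2}.$$

For $\lambda\ge1$, both integrals lie between 0 and $(|y|+\delta)\ln\lambda$. Hence $\bar H$ is $\delta$-homogeneous.

*Step 2: twins.* Let $E_j$ be the event that $2h_j\le r\le4h_j$ and $w_j(x)\ge h_j/4$. These $L$ events are disjoint, and each has probability $\delta(\ln2)/100$. Their union $E$ therefore has probability $p_0=\ln2/(100\ln5)$.

On $E_j$, obtain $\Phi'$ from $\Phi$ by changing the bit $\sigma_j$, and put $A=\Phi'(0)$. Given $x,r,O$, the pair $(\Phi,\Phi')$ is exchangeable. Since $\varepsilon\le h_j/5$,

$$\rho(A,\Phi(0))=w_j(\hat x)\ge h_j/20\ge r/80.$$

Write $\langle Y\rangle=\mathbb E[\mathbf 1_E\,r^{-1}Y]$. Exchangeability gives

$$\big\langle H(A|\Phi(0))\big\rangle=\tfrac12\big\langle d_H(A,\Phi(0))\big\rangle\ge\frac{p_0}{160\,\Delta}. \tag{10}$$

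On $E_j$, the hole of level $j$ containing $x$ lies within $1.1h_j$ of $x$. The other holes of that level are at distance at least $4.25h_j$. Since $1/\sqrt2\le|P_i|\le1$, the points $x\pm rOP_i$ lie, after rounding, at distance between $1.2h_j$ and $4.2h_j$ from $x$. They are thus outside all holes of level $j$, and

$$\Phi(\pm P_i)=\Phi'(\pm P_i)\qquad(0\le i\le2n). \tag{11}$$

*Step 3: turning.* Inside $H$ and $I$, we abbreviate $\Phi(y)$ to $y$. We have $P_i\in K_i$ and $K_{i+1}\subseteq K_i\cup\{P_{i+1}\}$. So (4) gives

$$H(A|K_i)\le H(A|K_{i+1})+H(A|P_i,-P_i)+I(P_{i+1};-P_i|K_i).$$

Now $K_0=\{0,e_1\}$, and $K_{2n}$ contains $\pm P_{2n}$. Summing over $i$,

$$H(A|0,e_1)\le\sum_{i=0}^{2n}H(A|P_i,-P_i)+\sum_{i=0}^{2n-1}I(P_{i+1};-P_i|K_i).$$

Apply $\langle\cdot\rangle$. By (11) and exchangeability, $A$ may be replaced by $\Phi(0)$ in the first sum. All terms are nonnegative, so we may then drop the indicator of $E$. With $\bar I$ denoting the mutual information of $\bar H$, Properties 5 and 7 give

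$$\big\langle H(A|0,e_1)\big\rangle\le\sum_i\bar H(0|P_i,-P_i)+\sum_i\bar I(P_{i+1};-P_i|K_i)\lesssim\frac1n+n\delta.$$

Replacing $O$ by $-O$ gives the same bound for $\langle H(A|0,-e_1)\rangle$. Also, $\bar I(e_1;-e_1|0)\lesssim\delta$ by Property 5. One more use of (4) yields

$$\big\langle H(A|0)\big\rangle\lesssim1/n+n\delta.$$

Take $n=\lceil\sqrt L\rceil$ and compare with (10). ∎

The proofs for section 5 use two lemmas. For the first, let $G$ be any Carnot group, with its dilations and a Carnot–Carathéodory distance $\rho$. Let $\mathcal H$ be the set of information functions on $G$ with $H(y|x)\le\rho(x,y)$, taken modulo additive constants, with the topology of pointwise convergence. The maps $x\mapsto g\,\mathrm{dil}_\lambda x$ act on $\mathcal H$ by sending $H$ to the function $S\mapsto\lambda^{-1}H(g\,\mathrm{dil}_\lambda S)$. The fixed points of this action are the invariant functions.

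**Lemma 12** *The set $\mathcal H$ is compact. Every nonempty closed convex subset of $\mathcal H$, or of $\mathcal H\times\mathcal H$, that is preserved by the action contains a fixed point.*

**Proof** Normalize by $H(\{o\})=0$. Then $|H(S)|\le\sum_{x\in S}\rho(o,x)$, and the defining inequalities are closed. Compactness follows from Tychonoff's theorem.

The acting group is solvable, and it acts by continuous affine maps. By the Markov–Kakutani theorem, a commuting family of such maps on a nonempty compact convex set has a common fixed point. Apply this successively along the derived series. ∎

**Lemma 13** *For an invariant function on $F$, $\ell$ is continuous and subadditive, $N$ is convex and positively homogeneous, and $\ell(g)\ge N(\pi g)$.*

**Proof** Rule (2) and invariance give $\ell(gg')\le\ell(g)+\ell(g')$. Hence $\ell$ is 1-Lipschitz for $\rho$. Also

$$\ell(g)\ge\ell(g^k)/k=\ell\big(\mathrm{dil}_{1/k}(g^k)\big)\longrightarrow\ell(\exp\pi g)\qquad(k\to\infty).$$

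Homogeneity of $N$ is part of invariance. Finally, $N(v+w)\le\ell(\exp v\exp w)\le N(v)+N(w)$. ∎

For a linear functional $\phi\le N$, define the *excess*

$$\mathrm{ex}(x,y)=H(y|x)-\phi(\pi y-\pi x).$$

It is nonnegative by Lemma 13. The linear terms cancel in (3), so

$$H(z|x,y)+I(x;y|z)\le\mathrm{ex}(x,z)+\mathrm{ex}(z,y). \tag{12}$$

If $x^{-1}y=\prod_i\exp(t_iv_i)$ with $t_i\ge0$ and $v_i\in\mathbb R^2$, subadditivity gives

$$\mathrm{ex}(x,y)\le\sum_it_i\big(N(v_i)-\phi(v_i)\big). \tag{13}$$

For a basis $v,v'$ of $\mathbb R^2$, let $W(v,v')$ be the semigroup generated by $\exp(tv)$ and $\exp(tv')$, $t\ge0$. It is preserved by dilations. Since $v,v'$ generate the Lie algebra, it has nonempty interior in $F$. This is the accessibility theorem for Lie groups [12].

**Proof of Property 9** Let $\phi$ be the derivative of $N$ at $u$. Then $\phi\le N$ and $\phi(u)=N(u)$. Fix $w$ independent of $u$. By differentiability, there are $L_k\ge k$ such that

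$$N(L_ku\pm kw)-\phi(L_ku\pm kw)\le1/k.$$

Let $U_k$ be the automorphism with $e_1\mapsto L_ku$ and $e_2\mapsto kw$. Choose an interior point $p$ of $W=W(e_1+e_2,e_1-e_2)$. Put $p_k=U_kp$ and $q_k=p_k^{-1}$.

Fix $x\in F$. Since $U_k^{-1}x\to o$, both $U_k^{-1}(x^{-1}p_k)$ and $U_k^{-1}(q_k^{-1}x)$ tend to $p$. They therefore belong to $W$ for large $k$. When an element $g\in W$ is written as a product of the generators, the total time $\sum t_i$ is the first coordinate of $\pi g$. So the total times stay bounded, and (13) gives

$$\mathrm{ex}(x,p_k)\to0,\qquad\mathrm{ex}(q_k,x)\to0.$$

For $x'=x\exp(tu)$ with $t>0$, we also have $\mathrm{ex}(x,x')=0$. By (12),

$$I(p_k;q_k|x)\to0,\qquad H(x'|x,p_k)\to0,\qquad H(x|q_k,x')\to0.$$

The functions $S\mapsto H(S,p_k)$ and $S\mapsto H(S,q_k)$ belong to $\mathcal H$. Let $(H^+,H^-)$ be a cluster point of this sequence of pairs. By the limits above and (4), it satisfies

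$$H^\pm\preceq H,\qquad H^\pm(x\exp(\pm tu)\mid x)=0,\qquad H(y|x)\le H^+(y|x)+H^-(y|x)$$

for all $x,y\in F$ and $t>0$.

These conditions define a nonempty closed convex set of pairs. The action preserves it because $H$ is invariant. Lemma 12 gives an invariant pair in this set. ∎

**Proof of Property 10** We first fix a configuration that depends only on $s$. Let $y=\exp(-e_2)$ and

$$W_+=W(e_1+e_2,\,e_1+2e_2),\qquad W_-=W(-e_1+e_2,\,-e_1+2e_2).$$

If $g$ is an interior point of $W_\pm$, then $y\,\mathrm{dil}_Rg=\mathrm{dil}_R\big((\mathrm{dil}_{1/R}y)\,g\big)$ lies in $W_\pm$ for large $R$. Hence there are $p,q$ with

$$p,\ y^{-1}p\in W_+,\qquad q,\ y^{-1}q\in W_-.$$

Both $q^{-1}y$ and $y^{-1}p$ are products of factors $\exp(t(e_1+\beta e_2))$ with $t\ge0$ and $|\beta|\le2$. Let $\tau$ be the total time in these two products.

Now let $U$ be the automorphism with $e_1\mapsto u/\eta$ and $e_2\mapsto w$. By convexity, $N'$ vanishes on the cone generated by $\pm u+\eta w$. This cone contains the images of the generating directions of $W_\pm$. Hence $\ell'(Up)=\ell'(Uq)=0$.

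Write $N=c|\cdot|$, where $c\le1$, and take $\phi=c\langle u,\cdot\rangle$. Using (2) for $H'$, and then (12) and (13) for $H$,

$$N'(-w)=H'(Uy|o)\le H'(Uy|Uq,Up)\le H(Uy|Uq,Up)\le\tau\big(\sqrt{\eta^{-2}+4}-\eta^{-1}\big)\le2\tau\eta.$$

Also $N'(w)=0$ and $N'(\pm u)\le N'(\pm u+\eta w)+\eta N'(-w)$. Therefore

$$N'(\pm w)\le2\tau\eta,\qquad N'(\pm u)\le2\tau\eta^2. \tag{14}$$

The element $z$ is a product of at most $2^s$ elements

$$\exp\big(\gamma\,[v_1,[v_2,\dots,v_s]]\big),\qquad v_i\in\{u,w\}.$$

The coefficients $\gamma$ can be bounded in terms of $s$ and $z$ alone, since the orthonormal frames form a compact set. As $s\ge2$, each nonzero bracket contains a $u$. Multiply one such entry by $\gamma\eta^{-(s-1)/s}$, and every other entry by $\eta^{1/s}$. The product of these factors is $\gamma$.

In a group of step $s$, the displayed element is exactly the iterated group commutator of the exponentials of the rescaled entries. This is a word whose length depends only on $s$. By (14), each letter has $\ell'$ at most $2\tau\max(1,|\gamma|)\,\eta^{1+1/s}$. Subadditivity completes the proof. ∎

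**Proof of Property 11** Rotations of $\mathbb R^2$ extend to isometric automorphisms of $F$ that commute with dilations and preserve $\exp V_s$. The value $H(S)$ is continuous in the points of $S$, so we can average $H$ over the rotations. The average is invariant, and its $N$ is a multiple of the Euclidean norm. Since $\ell$ is continuous and nonnegative, it suffices to prove the claim for the average.

Fix $n\ge3$ and a unit vector $u_0$. Split along $u_0$ by Property 9, and take $H^+$ as the first *remainder*.

For $i=1,\dots,n-1$, choose a unit vector $u_i$ whose oriented angle from $u_0$ is within $\pi/(4n)$ of $i\pi/n$, and at which the function $N$ of the current remainder is differentiable. This is possible because a convex, positively homogeneous function is differentiable in almost every direction. Split the remainder along $u_i$. Set aside the minus part, for which $u_{i-1}$ and $-u_i$ are free, and keep the plus part as the new remainder.

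For the last remainder, $u_{n-1}$ and $u_0$ are free, and we set it aside too. Treat $H^-$ in the same way, starting from $-u_0$.

We obtain $2n$ invariant functions $H_k\preceq H$ with $\ell\le\sum_k\ell_k$. Each has two free directions whose angle falls short of $\pi$ by an amount between $\pi/(2n)$ and $3\pi/(2n)$. These directions are positive multiples of $\pm u+\eta w$, for some orthonormal $u,w$ and some $0<\eta\le\min(1,C/n)$. By Property 10, for $z\in\exp V_s$,

$$\ell(z)\le2n\,C_z\,(C/n)^{1+1/s}.$$

Let $n\to\infty$. ∎

**Proof of Property 8** The VI is aligned, so 1 implies 2. Property 1 shows that 2 implies 3.

Assume 4. Then there is a quasi-isometry $f:\Gamma\to\mathbb Z^k$. For large $B$, the metric $\|f(x)-f(y)\|_1+B\,\mathbf 1_{x\ne y}$ is bi-Lipschitz equivalent to the word metric. It is an $\ell_1$ metric, so Property 2 gives 1.

Finally, assume that 3 holds and 4 fails. By Gromov's theorem [8], $\Gamma$ has a nilpotent subgroup of finite index, which may be taken torsion-free. This subgroup is nonabelian, and its word metric also satisfies 3. By Pansu's theorem [19], its rescaled word metrics converge in the pointed Gromov–Hausdorff sense to a Carnot group $G$ of the same step, with a sub-Finsler Carnot–Carathéodory distance $\rho_G$.

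Every finite subset of $G$ is thus approximated, with distortion tending to 1, by rescaled subsets of the subgroup. So there is a $\Delta$ such that each finite subset of $G$ carries an information function with

$$\rho_G/\Delta\le d_H\le\rho_G. \tag{15}$$

Normalize these functions at the identity and take a pointwise cluster point as the finite subset increases. This gives an information function on all of $G$ that satisfies (15). Condition (15) is closed, convex and preserved by the action. By Lemma 12, we may take $H$ invariant.

Choose $a,b$ in the first layer of $G$ with $[a,b]\ne0$. They generate a subalgebra of some step $s\ge2$. Let $\psi:F\to G$ be the homomorphism with $e_1\mapsto a$ and $e_2\mapsto b$. It commutes with dilations, and it is 1-Lipschitz if $a,b$ are short enough. Hence $S\mapsto H(\psi S)$ is an invariant function on $F$.

By the choice of $s$, some $z\in\exp V_s$ has $\psi z\ne\psi o$. Then (15) gives $\ell(z)+\ell(z^{-1})>0$, contradicting Property 11. ∎
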